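# Compensating input noise in a linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast noise on the inputs of a linear perceptron acts as a weight decay, and Krogh remarked that a negative decay can therefore cancel it. It is asked here how long the noisy inputs must be observed before *any* learning rule can cancel the noise, in the sense of returning the noise-free weights on average with bounded variance per weight. The number $N$ of inputs tends to infinity at fixed load $\alpha$. The patterns are Gaussian around a bounded mean matrix with a limiting spectrum, the targets are independent of them, the noise is Gaussian and exponentially correlated, and $\alpha=1$ is excluded when there is no decay. A sharp critical time is found. Up to this time no rule compensates the noise. After it the delta rule, applied to time-averaged inputs with an explicitly lowered decay, does so with the least possible variance. The least error of an average of $M$ independently trained perceptrons is also found exactly. It falls as $1/M$ after the critical time, as $(\log M)/M$ at it, and as an explicit smaller power before it. For positive decay the threshold is extended to independent, identically distributed pattern components with finite moments, under arbitrary componentwise noise.

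## 1. Introduction

The linear perceptron is one of the few networks in which the effect of noise on learning can be calculated. Krogh [1], building on [2], found that rapidly fluctuating input noise acts as a weight decay, and remarked that it can then be compensated completely by a negative decay. In that limit the network sees infinitely many independent samples of the noise while it learns. Noise with a non-zero correlation time supplies only a limited number. One may therefore ask how long the network must watch its inputs before compensation is possible at all, whatever rule it uses.

The relation between input noise and regularization has been studied extensively [3, 4]. Subtracting the noise covariance is the standard correction for errors in variables [5, 6]. When the number of patterns is proportional to the dimension, frozen noise renormalizes the decay in a way given by the theory of information-plus-noise matrices [7, 8]. Analogous formulae for random projections, including negative decay and its use in removing bias, are found in [9, 10]. Other corrections of noisy matrix inverses are studied in [11, 12]. These papers analyse particular estimators. On the side of general theory, unbiased estimation of a function of a Gaussian mean is classical [13, 14], its high-dimensional version is treated at the level of rates in [15], and lower bounds on the bias–variance trade-off in other models are given in [16]. I know of no earlier result that locates the point where every correction of the least-squares solution fails, or gives the optimal error beyond it.

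The notation is close to that of [1]. There are $p$ patterns $\xi^\mu\in\mathbb R^N$ with targets $\zeta^\mu$, and $p/N\to\alpha\in(0,\infty)$. Let $Y$ be the $p\times N$ matrix with entries $N^{-1/2}\xi_i^\mu$. Without noise, the delta rule with decay $\lambda\ge0$ is

$$\dot w=Y^T\zeta-(Y^TY+\lambda)w,\qquad w(0)=0, \tag{1}$$

and it converges to

$$w^*=\Phi_\lambda(Y)\zeta,\qquad \Phi_\lambda(Y)=(Y^TY+\lambda)^{-1}Y^T. \tag{2}$$

The inverse is taken in the subspace spanned by the patterns, so $\Phi_0$ is the pseudo-inverse. Throughout, either $\lambda>0$ or $\alpha\ne1$. The targets are independent of the patterns and the noise, with $\mathbb E\,\zeta\zeta^T=I$.

Except in section 6 the patterns are

$$Y=Y_0+\sigma N^{-1/2}Z, \tag{3}$$

where $\sigma>0$ and $Z$ has independent standard Gaussian entries. The mean $Y_0$ is any deterministic matrix whose operator norm is bounded in $N$ and whose singular values have a limiting distribution. The network receives $\xi_i^\mu+\epsilon_i^\mu(t')$ for $0\le t'\le t$. Here $\epsilon$ is a centred Gaussian process, independent of the patterns, with the covariance used in [1],

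$$\mathbb E\,\epsilon_i^\mu(t')\epsilon_j^\nu(t'')=\gamma\,\delta_{ij}\delta_{\mu\nu}\,e^{-\Delta|t'-t''|},\qquad \gamma,\Delta>0. \tag{4}$$

A *rule* is any square-integrable weight vector $\hat w$ computed from these noisy inputs, the targets and an independent random variable, which may contain weight or output noise. The rule may be nonlinear, may have unlimited memory, and may know all the parameters of (3) and (4). With $\bar w=\mathbb E[\hat w\mid Y,\zeta]$, its systematic error and its variance are

$$\mathcal B=N^{-1}\mathbb E|\bar w-w^*|^2,\qquad \mathcal V=N^{-1}\mathbb E|\hat w-\bar w|^2. \tag{5}$$

A sequence of rules *compensates* the noise if $\mathcal B\to0$ and $\mathcal V$ stays bounded as $N\to\infty$.

These quantities have a direct meaning. Let a committee of $M$ perceptrons learn the same training set by the same rule under independent noise, and let their weights be averaged, as is common in distributed learning [17]. The mean square error per weight is then $\mathcal B+\mathcal V/M$. Its least value over all rules is denoted by

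$$\mathcal E_M^N=\min(\mathcal B+\mathcal V/M). \tag{6}$$

Different rules for different members gain nothing. Replacing each by the mean rule preserves the systematic error and, by convexity, does not increase the variance.

Three results will be obtained.

(i) Compensation is possible if and only if $t$ exceeds an explicit time $t_c$. A lowered weight decay is then optimal among all rules (section 4).

(ii) The limit of $\mathcal E_M^N$ as $N\to\infty$ is found for every $M$ and $t$. Its power law in $M$ changes at $t_c$ (section 5).

(iii) For $\lambda>0$ and independent, identically distributed pattern components with finite moments, the threshold for any componentwise noise depends on that noise through a single number (section 6).

## 2. The response function

Put $n=\min(p,N)$, $m=\max(p,N)$ and $\delta=|\alpha-1|$. Let $x_1\ge\dots\ge x_n$ be the squared singular values of $Y$. The limits in probability

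$$g_j=\lim_{N\to\infty}\frac1N\sum_{r=1}^n(x_r+\lambda)^{-j},\qquad j=1,2, \tag{7}$$

exist and are non-random (appendix A). The first is the static response function of [1] with its pole removed. Define

$$q=g_1-\lambda g_2,\qquad \rho_j=\delta+\lambda^jg_j,\qquad s_\pm=q\pm\sqrt{g_2\rho_2},\qquad \gamma_c=1/s_+. \tag{8}$$

Here $q=\lim N^{-1}\mathbb E|w^*|^2$. Also $\rho_2>0$, so $s_+>s_-$. For $0\le u<\gamma_c$ put

$$a_u=\lambda-u\rho_1,\qquad b_u=1-ug_1,\qquad \lambda_u=a_ub_u. \tag{9}$$

Since $s_+\ge q+\lambda g_2=g_1$, one has $b_u\ge1-u/\gamma_c>0$. Using $\rho_1=\rho_2+\lambda q$ one checks that

$$D_u\equiv(1-us_+)(1-us_-)=(1-uq)\,b_u+ug_2\,a_u. \tag{10}$$

Finally let

$$Q(u)=\frac12\left(\frac{s_+}{1-us_+}+\frac{s_-}{1-us_-}\right). \tag{11}$$

The aim of this section is to show that the decay $\lambda_u$ compensates frozen noise of variance $u$, and that the mean square weight is then $Q(u)$. The noise is switched on continuously while the decay follows a characteristic curve. This method comes from random matrix theory [18, 19].

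Transposition commutes with $\Phi_\lambda$. In this section and the appendices $Y$ is therefore transposed if necessary, so that it is $m\times n$. The operator norm is $\|\cdot\|$. For random matrices and vectors, $\langle F,F'\rangle=N^{-1}\mathbb E\operatorname{tr}F^TF'$ and $\|F\|_2^2=\langle F,F\rangle$.

Let $X_u=Y+W_u$, where the entries of $W_u$ are Brownian motions of variance $u/N$, independent of each other and of $Y$. The first requirement is that the lowered decay leaves learning stable. This is proved in appendix B.

**Lemma 1.** *For each $u_1<\gamma_c$ there is an $\eta>0$ such that, with probability tending to one, $X_u^TX_u+\lambda_u\ge\eta$ for all $u\in[0,u_1]$.*

Fix $u_1$ and $\eta$. Let $F_u=\Phi_{\lambda_u}(X_u)$ if $X_u^TX_u+\lambda_u\ge\eta$, and $F_u=0$ otherwise. Then $\|F_u\|$ is bounded by a constant.

The responses of the weights and of the output errors are combined in one symmetric matrix,

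$$\mathcal G=\begin{pmatrix}a_uI_n&X_u^T\\X_u&-b_uI_m\end{pmatrix}^{-1}. \tag{12}$$

Its blocks are

$$\mathcal G_{11}=b_u(X_u^TX_u+\lambda_u)^{-1},\qquad \mathcal G_{12}=\Phi_{\lambda_u}(X_u),\qquad \mathcal G_{22}=-b_u^{-1}(I-X_u\mathcal G_{12}). \tag{13}$$

By lemma 1 there is a constant $L$ such that $\|\mathcal G\|<L$ on all of $[0,u_1]$ with probability tending to one. Stop $\mathcal G$ when its norm reaches $L$, and replace it by zero if the bound already fails at $u=0$. Until it is stopped, Itô's formula gives

$$d\mathcal G=-\mathcal G\,d\mathcal W\,\mathcal G+\mathcal G\begin{pmatrix}\beta_2I&N^{-1}\mathcal G_{12}\\N^{-1}\mathcal G_{21}&\beta_1I\end{pmatrix}\mathcal G\,du, \tag{14}$$

where

$$\mathcal W=\begin{pmatrix}0&W^T\\W&0\end{pmatrix},\qquad \beta_1=N^{-1}\operatorname{tr}\mathcal G_{11}-g_1,\qquad \beta_2=N^{-1}\operatorname{tr}\mathcal G_{22}+\rho_1.$$

At $u=0$ both $\beta_j$ tend to zero in probability, by (7) and (13). By (14) their drifts are bounded by a constant times $|\beta_1|+|\beta_2|+N^{-1}$. Their martingale parts have the form $N^{-1}\int\operatorname{tr}(C\,d\mathcal W)$ with $\|C\|$ bounded, and so have quadratic variation $O(N^{-2})$. The inequalities of Doob and Gronwall give $\sup_u|\beta_j|\to0$ in probability.

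The drift in (14) is bounded, so it now follows that it tends to zero in $\|\cdot\|_2$. Thus the stopped $\mathcal G$ is a martingale up to an error that vanishes in this norm.

Next consider $S_{jk}=N^{-1}\operatorname{tr}\mathcal G_{jk}^T\mathcal G_{jk}$. The martingale part of $d\mathcal G_{jk}$ is

$$-\mathcal G_{j1}\,dW^T\mathcal G_{2k}-\mathcal G_{j2}\,dW\,\mathcal G_{1k}.$$

Its quadratic variation contributes $S_{j1}S_{2k}+S_{j2}S_{1k}+O(N^{-1})$ to the drift of $S_{jk}$, the cross term being $2N^{-2}$ times the trace of a product of four blocks. The rest of the drift tends to zero, and the martingale part of $S_{jk}$ is negligible as before. By Gronwall's inequality the $S_{jk}$ converge in probability to the solution of

$$S_{12}'=S_{12}^2+S_{11}S_{22},\qquad S_{11}'=2S_{12}S_{11},\qquad S_{22}'=2S_{12}S_{22}, \tag{15}$$

with initial values $S_{12}=q$, $S_{11}=g_2$ and $S_{22}=\rho_2$.

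The combinations $S_{12}\pm\sqrt{S_{11}S_{22}}$ both satisfy $s'=s^2$. Hence $S_{12}=Q(u)$, $S_{11}=g_2/D_u$ and $S_{22}=\rho_2/D_u$, all of which are bounded on $[0,u_1]$.

The stopped $\mathcal G_{12}$ and $F_u$ are bounded and agree with probability tending to one. Moreover $X_u$ is a Markov process, and $N^{-1}\operatorname{tr}\Phi_\lambda(Y)^T\Phi_\lambda(Y)$ is uniformly integrable (appendix A). The following has therefore been proved.

**Proposition 2.** *For $0\le u\le u_1<\gamma_c$, as $N\to\infty$,*

$$\|\mathbb E[F_{u_1}\mid X_u]-F_u\|_2\to0,\qquad \|F_0-\Phi_\lambda(Y)\|_2\to0,\qquad \|F_u\|_2^2\to Q(u). \tag{16}$$

## 3. Arbitrary learning rules

Proposition 2 concerns one rule at small noise. It will now be used to find the optimum over all rules at every noise level. Matrices have their original orientation again, and $\Phi$ stands for $\Phi_\lambda(Y)$.

### 3.1. Time-averaged inputs

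For one input signal $x(t')=\xi+\epsilon(t')$ form the average

$$\bar x=\frac{x(0)+x(t)+\Delta\int_0^tx(t')\,dt'}{2+\Delta t}. \tag{17}$$

By (4), the covariance of $\bar x-\xi$ with $\epsilon(t')$ has the same value for every $t'\in[0,t]$, namely

$$\gamma_t=\frac{2\gamma}{2+\Delta t}. \tag{18}$$

So $\bar x-\xi$ has variance $\gamma_t$, and the Gaussian process $x(\cdot)-\bar x$ is independent of $(\xi,\bar x)$. This remainder can be absorbed in the random variable that the rule is allowed to use.

It is therefore enough to consider rules that see the matrix $X$ with entries $N^{-1/2}\bar x_i^\mu$. The pair $(Y,X)$ is distributed as the pair $(Y,X_{\gamma_t})$ of section 2.

### 3.2. The best rule

Let $T$ be the conditional expectation $\hat w\mapsto\bar w$, and let $K=TT^*$. Then $0\le K\le1$. Since $\mathcal V=\|\hat w\|_2^2-\|T\hat w\|_2^2$,

$$\mathcal B+\mathcal V/M=\|w^*\|_2^2-2\langle T^*w^*,\hat w\rangle+M^{-1}\langle\hat w,[1+(M-1)T^*T]\hat w\rangle.$$

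This quadratic form is minimized by $\hat w=MT^*[1+(M-1)K]^{-1}w^*$.

The operator $K$ takes the expectation given the observations, and then the expectation given the training set. The targets are independent of everything else, so $K(F(Y)\zeta)=(KF)\zeta$, with $K$ acting on each entry of the matrix $F$. Averaging over $\zeta$ gives the minimum as

$$\mathcal E_M^N=\langle\Phi,\psi_M(K)\Phi\rangle,\qquad \psi_M(\kappa)=\frac{1-\kappa}{1+(M-1)\kappa}. \tag{19}$$

Nothing Gaussian was used in (19).

For the model (3), (4) the operator $K$ is diagonalized by Mehler's formula [20]. This states that if $Z,Z'$ are jointly Gaussian standard arrays with entrywise correlation $\varrho$, and $f^{(k)}$ is the Hermite component of total degree $k$ of a function $f$, then $\mathbb E[f^{(k)}(Z)\mid Z']=\varrho^kf^{(k)}(Z')$. Put

$$y=1+\gamma_t/\sigma^2,\qquad y_c=1+\gamma_c/\sigma^2. \tag{20}$$

The entries of $Y$ and $X$ have correlation $y^{-1/2}$, so $K\Phi^{(k)}=y^{-k}\Phi^{(k)}$. It remains to find the numbers $\|\Phi^{(k)}\|_2^2$.

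### 3.3. Hermite weights

Take $0<u_1<\gamma_c$ and put $y_1=1+u_1/\sigma^2$. Expand $F_{u_1}$ in Hermite components of the Gaussian matrix $X_{u_1}$, and let

$$h_N(z)=\sum_{k\ge0}(z/y_1)^k\,\|F_{u_1}^{(k)}\|_2^2.$$

These functions are analytic and uniformly bounded in the disc $|z|<y_1$. For $z=1+u/\sigma^2$ with $0\le u\le u_1$, Mehler's formula and (16) give

$$h_N(z)=\|\mathbb E[F_{u_1}\mid X_u]\|_2^2\to Q(u).$$

By Vitali's theorem $h_N$ converges throughout the disc, together with its Taylor coefficients. The limit must be the rational function $Q(\sigma^2(z-1))$.

Since $u_1<\gamma_c$ was arbitrary, this function has no pole in $|z|<y_c$. In particular $1+\sigma^2s_-\ne0$. Its Taylor coefficients are

$$c_k=\frac{r_+^{k+1}+r_-^{k+1}}{2\sigma^2},\qquad r_\pm=\frac{\sigma^2s_\pm}{1+\sigma^2s_\pm},\qquad -r_+\le r_-<r_+=\frac1{y_c}. \tag{21}$$

The $k$th coefficient of $h_N$ is the squared norm of the $k$th Hermite component of $\mathbb E[F_{u_1}\mid Y]$. By (16) this conditional expectation approaches $\Phi$. Hence $\|\Phi^{(k)}\|_2^2\to c_k$ for every $k$. The sums over $k$ also converge, to $Q(0)=\sum_kc_k$, so Scheffé's lemma gives

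$$\sum_k\big|\,\|\Phi^{(k)}\|_2^2-c_k\big|\to0. \tag{22}$$

Inserting this in (19) yields, for every $t\ge0$ and $M\ge1$,

$$\mathcal E_M\equiv\lim_{N\to\infty}\mathcal E_M^N=\sum_{k\ge1}c_k\,\frac{y^k-1}{y^k-1+M}. \tag{23}$$

By (21), $c_ky_c^k$ is bounded above for all $k$, and bounded away from zero for odd $k$.

## 4. Critical time

Every rule satisfies $\mathcal V\ge M(\mathcal E_M^N-\mathcal B)$. If $\mathcal B\to0$, it follows that $\liminf\mathcal V\ge M\mathcal E_M$ for every $M$. As $M\to\infty$ the right-hand side increases to

$$\sum_kc_k(y^k-1)=\begin{cases}Q(\gamma_t)-q&\text{for }\gamma_t<\gamma_c\\ \infty&\text{for }\gamma_t\ge\gamma_c.\end{cases} \tag{24}$$

In the first case proposition 2, with $u_1=\gamma_t$, shows that the rule $\hat w=F_{\gamma_t}\zeta$ has $\mathcal B\to0$ and attains (24). Together with (18) this proves the first result.

**Theorem 1.** *Assume (3) and (4), with $\lambda>0$ or $\alpha\ne1$, and let*

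$$t_c=\frac2\Delta\left[\gamma\left(q+\sqrt{g_2\rho_2}\right)-1\right]. \tag{25}$$

*(a) If $0\le t\le t_c$, every sequence of rules with $\mathcal B\to0$ has $\mathcal V\to\infty$.*

*(b) If $t>t_c$, every such sequence has $\liminf\mathcal V\ge Q(\gamma_t)-q$. The bound is attained, with $\mathcal B\to0$, by running (1) to convergence on the averaged inputs (17) with the decay*

$$\lambda_{\gamma_t}=\big[\lambda-\gamma_t(|\alpha-1|+\lambda g_1)\big](1-\gamma_tg_1). \tag{26}$$

*The output is set to zero on the event, of vanishing probability, that the stability margin of lemma 1 fails.*

If $t_c<0$, a single look at the inputs is enough. The decay (26) is always smaller than $\lambda$, and it is negative when $\lambda=0$.

A stability margin $\eta$ implies $Q=O(\eta^{-2})$, so the margin must vanish as $\gamma_t\uparrow\gamma_c$. The compensated delta rule thus reaches the edge of stability exactly where all other rules fail too.

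The threshold depends only on $\alpha$, $\lambda$ and the limiting spectrum of the patterns. It does not depend on how they divide into a part $Y_0$ known to the rule and an unknown part. For $\lambda>0$ it can be written with three quantities from [1]: the mean square weight $q$, the noise-free learning error $\hat E$, and the full response function $G=\lim N^{-1}\operatorname{tr}(Y^TY+\lambda)^{-1}$. Indeed $\alpha\hat E=\alpha-1+\lambda^2|G'|$, where $G'=\partial G/\partial\lambda$. This gives $g_2\rho_2=\alpha\hat E|G'|$ on both sides of $\alpha=1$, and so

$$\gamma_c^{-1}=q+\sqrt{\alpha\hat E\,|G'|}. \tag{27}$$

For centred patterns, $Y_0=0$ and $\sigma=1$, everything is explicit. Here $G^{-1}=\lambda+\alpha/(1+G)$ [1, 2]. Put $r=\sqrt\alpha\,G/(1+G)$. Differentiation gives

$$|G'|=\frac{G^2}{1-r^2},\qquad q=\frac{r^2}{1-r^2},\qquad \alpha\hat E\,|G'|=\frac{r^2}{(1-r^2)^2}.$$

Hence $r_\pm=\pm r$, and

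$$y_c+\frac1{y_c}=\frac{1+\alpha+\lambda}{\sqrt\alpha},\qquad c_k=\begin{cases}y_c^{-k-1}&k\text{ odd}\\0&k\text{ even,}\end{cases}\qquad Q(\gamma_t)=\frac y{y_c^2-y^2}. \tag{28}$$

These formulae extend by continuity to $\lambda=0$, $\alpha\ne1$. Compensation is possible precisely when

$$\sqrt\alpha\,\frac{\gamma_t^2}{1+\gamma_t}<\lambda+(1-\sqrt\alpha)^2. \tag{29}$$

The right-hand side is the inverse of the longest relaxation time of noise-free learning, equation (43) of [1].

For $\lambda=0$ and $\alpha\neq1$, compensation is therefore impossible exactly when

$$(1+\gamma_t)^{-2}\le\alpha\le(1+\gamma_t)^2. \tag{30}$$

The critical point $\alpha=1$ opens into an interval. Near that point $t_c\simeq4\gamma/(\Delta|\alpha-1|)$. Above the interval the optimal decay is $-\gamma_t(\alpha-1-\gamma_t)$, which differs from the value $-\alpha\gamma_t$ obtained by subtracting the noise covariance.

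## 5. Error of a committee

The exact formula (23) also describes what can be achieved when compensation is impossible. The case $y<y_c$ is covered by (24).

For $y=y_c$ write $\chi_k=M/(y^k-1+M)$. These numbers lie in $[0,1]$, decrease with $k$, and have sum $\log M/\log y+O(1)$. By (21) and (23),

$$M\mathcal E_M=\frac1{2(\sigma^2+\gamma_c)}\sum_{k\ge1}\left[1+(r_-/r_+)^{k+1}\right]\chi_k+O(1).$$

Since $-1\le r_-/r_+<1$, summation by parts shows that the second term in the bracket contributes $O(1)$.

For $y>y_c$ the fraction in (23) lies between constant multiples of $\min(1,y^k/M)$. Up to constant factors, the odd terms then grow geometrically until $k=\log M/\log y$ and fall geometrically afterwards. The even terms obey the same upper bound. So the sum is of order $y_c^{-\log M/\log y}$. This proves the asymptotics in the second result.

**Theorem 2.** *Under the assumptions of theorem 1, the least error of a committee of $M$ perceptrons converges as $N\to\infty$ to (23), with $c_k$ given by (21). If then $M\to\infty$,*

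$$\begin{aligned}
\mathcal E_M&\sim\frac{Q(\gamma_t)-q}M&&\text{for }t>t_c,\\
\mathcal E_M&\sim\frac1{2(\sigma^2+\gamma_c)\log y_c}\,\frac{\log M}M&&\text{for }t=t_c,\\
\mathcal E_M&\asymp M^{-\nu},\qquad \nu=\frac{\log(1+\gamma_c/\sigma^2)}{\log(1+\gamma_t/\sigma^2)}<1&&\text{for }t<t_c.
\end{aligned} \tag{31}$$

*For $t<t_c$, the least asymptotic value of $\mathcal B$ among rules with $\limsup\mathcal V\le V$ is of order $V^{-\nu/(1-\nu)}$ as $V\to\infty$.*

For the last statement, the lower bound is $\liminf\mathcal B\ge\mathcal E_M-V/M$, with $M$ a sufficiently large multiple of $V^{1/(1-\nu)}$. The upper bound is given by the minimizer of (6). It has $\mathcal B=O(M^{-\nu})$ and $\mathcal V=O(M^{1-\nu})$, and $M$ is taken to be a small multiple of the same power.

As an example take centred patterns of unit variance with $\alpha=2$, $\lambda=0$ and $\gamma_t=1$. The best possible mean square error then falls only as $M^{-1/2}$.

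The slow convergence is the price of combining weights instead of inputs. If the members pooled their inputs, the noise variance would be $\gamma_t/M$, and (23) for a single learner would give an error $O(1/M)$ at every $t$.

## 6. Other patterns and other noise

In this section $\lambda>0$. The $\xi_i^\mu$ are independent copies of a variable $\xi$ with mean zero, variance one and all moments finite. Each is observed through an independent copy of one fixed channel $\xi\mapsto o$. The output $o$ may lie in any standard Borel space, so it can be a whole noisy time signal.

Let $K_1f=\mathbb E[\,\mathbb E[f(\xi)\mid o]\mid\xi\,]$. Let $\pi$ be the spectral measure of $K_1$ in the unit vector $f(\xi)=\xi$; it is a probability measure on $[0,1]$. The role of $y$ is now played by

$$y=\int\kappa^{-1}\,\pi(d\kappa)=\inf\{\mathbb E\,h(o)^2:\ \mathbb E[h(o)\mid\xi]=\xi\}. \tag{32}$$

The two expressions agree by the polar decomposition of the conditional expectation, the infimum of the empty set being infinite. Thus $y$ is the least mean square of an unbiased estimate of one component.

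Equation (19) holds with $K$ the tensor power of $K_1$. The operator $K_1$ is a reversible Markov kernel: it sends $\xi$ through the channel and resamples it from the posterior. Therefore

$$\langle\Phi,K^j\Phi\rangle=\langle\Phi_\lambda(Y),\Phi_\lambda(Y')\rangle, \tag{33}$$

where $Y$ and $Y'$ are built from independent pairs $(\xi,\xi')$ with equal marginals and correlation $\varrho_j=\int\kappa^j\pi(d\kappa)$.

The limit of (33) depends on the law of these pairs only through $\varrho_j$. To see this, first replace $\Phi_\lambda(Y)$ by $R(Y^TY)Y^T$, with $R$ a polynomial. The normalized trace of a product of $2l$ factors is a sum over closed walks of length $2l$, with a prefactor $N^{-l-1}$. A walk that uses some edge only once has mean zero. Any other walk visits at most $l+1$ vertices, with equality only if it traverses every edge of a tree exactly twice. So only second moments enter the limit.

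In particular, the moments of the mean spectrum of $Y^TY$ converge to those of the compactly supported Marchenko–Pastur law. The squared error of the replacement therefore converges to the integral of $x[(x+\lambda)^{-1}-R(x)]^2$ against this law. By the Weierstrass theorem this can be made arbitrarily small, which proves the claim.

For Gaussian pairs, Mehler's formula and (22) give the limit $\sum_kc_k\varrho_j^k$, with $c_k$ from (28). This is the $j$th moment of the measure $\sum_kc_k\operatorname{Law}(\kappa_1\cdots\kappa_k)$, where the $\kappa_i$ are independent with law $\pi$. The spectral measure of $K$ in $\Phi$ is supported in $[0,1]$, so it converges weakly to this measure. Since $\psi_M$ is continuous, (19) gives the first part of the last result.

**Theorem 3.** *Under the assumptions of this section, with $c_k$ and $y_c>1$ given by (28),*

$$\lim_{N\to\infty}\mathcal E_M^N=\sum_{k\ge1}c_k\,\mathbb E\,\psi_M(\kappa_1\cdots\kappa_k). \tag{34}$$

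*The noise can be compensated if and only if the number (32) satisfies $y<y_c$.*

For the second part, $M\psi_M(\kappa)$ increases to $\kappa^{-1}-1$. So $M$ times (34) increases to $\sum_kc_k(y^k-1)$, which is finite exactly when $y<y_c$. If it is infinite, the argument of section 4 excludes compensation. If it has a finite value $V$, let $M$ tend to infinity so slowly with $N$ that $\mathcal E_M^N\le(V+1)/M$. The minimizer of (6) then has $\mathcal B\to0$ and $\mathcal V\le V+1$.

When $\pi$ is a point mass, (34) reduces to (23). This happens, for instance, if each component is erased with probability $\varepsilon$ and otherwise seen exactly. Then $y=1/(1-\varepsilon)$, and compensation is possible precisely for $\varepsilon<1-1/y_c$.

It also happens for binary patterns $\xi=\pm1$. With the noise (4), and $z$ a standard Gaussian variable,

$$1-y^{-1}=\mathbb E\operatorname{sech}^2(\bar x/\gamma_t)=e^{-1/(2\gamma_t)}\,\mathbb E\operatorname{sech}(z/\sqrt{\gamma_t}).$$

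As $y_c\downarrow1$ the critical time then grows only as $(4\gamma/\Delta)\log[1/(y_c-1)]$. For Gaussian patterns it grows as $2\gamma/[\Delta(y_c-1)]$. The two kinds of pattern have the same response function but very different critical times.

## 7. Conclusion

For the Gaussian model (3), (4), the compensation suggested in [1] is possible only after a critical observation time, which is fixed by the noise and by the response function of noise-free learning. After that time, lowering the weight decay is the best that any rule can do. Before it, every rule with bounded fluctuations has a systematic error, and averaging many networks removes this error only with a reduced exponent.

Some restrictions should be kept in mind. The targets were independent of the patterns, and $N\to\infty$ was taken before $M\to\infty$. The lower bounds allow weight and output noise, but the rule that attains them is run without such noise, and it stores the averaged inputs. Whether a rule that stores only its $N$ weights can reach $t_c$ has not been decided here.

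## Appendix A. The pattern matrix

It is shown first that there is a constant $C$ such that, with probability tending to one,

$$\|Y\|\le C,\qquad Y^TY+\lambda\ge1/C. \tag{A1}$$

The first bound is the standard one for a Gaussian matrix, and the second is trivial for $\lambda>0$.

Let $\lambda=0$, so that $\delta>0$. The unit sphere in $\mathbb R^n$ has an $(\varepsilon/C)$-net of at most $(3C/\varepsilon)^n$ points. If $\|Y\|\le C$ and $x_n\le\varepsilon^2$, some point $v$ of the net has $|Yv|\le2\varepsilon$. The vector $Yv$ is Gaussian with covariance $\sigma^2I_m/N$. Multiplying its maximal density by the volume of the ball bounds the probability of this event by $(4\varepsilon/\sigma)^m$. Since $m-n\sim\delta N$, the union bound tends to zero for small $\varepsilon$. Increasing $C$ gives (A1).

Dozier and Silverstein [7] proved that, for a matrix of the form (3) whose mean has a limiting singular value distribution, the eigenvalue distribution of $Y^TY$ converges almost surely to a non-random law. With (A1) this gives (7).

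Finally, $N^{-1}\operatorname{tr}\Phi^T\Phi$ has bounded second moment for large $N$, and so is uniformly integrable. For $\lambda>0$ it is at most $1/(4\lambda)$. For $\lambda=0$ it equals $N^{-1}\sum_id_i^{-2}$, where $d_i$ is the distance from column $i$ of $Y$ to the span of the others. Given the other columns, $Nd_i^2/\sigma^2$ is a non-central $\chi^2$ variable with $m-n+1$ degrees of freedom. It stochastically dominates the central one, so

$$\mathbb E\,d_i^{-4}\le\frac{N^2}{\sigma^4(m-n-1)(m-n-3)}=O(1).$$

## Appendix B. Stability of the compensated rule

This appendix proves lemma 1. It suffices to treat each fixed $u\in[0,u_1]$, with an $\eta$ that does not depend on $u$. Indeed, divide $[0,u_1]$ into intervals of a small fixed length $\ell$. By Lévy's maximal inequality, with probability tending to one $W_u$ varies by $O(\sqrt\ell)$ in operator norm on each of them. A margin $\eta$ at the finitely many grid points then gives a margin $\eta/2$ everywhere.

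Fix $u$, write $a=a_u$ and $b=b_u$, and let $0<\eta\le1$. If $\lambda_u\ge\eta$ there is nothing to prove. Otherwise put $\theta=\sqrt{\eta-ab}$.

Gordon's comparison inequality [21], in the form given in [22], is the following. Let $\Gamma\in\mathbb R^{m\times n}$, $f\in\mathbb R^m$ and $h\in\mathbb R^n$ have independent centred Gaussian entries of equal variance, and let $\varphi$ be continuous. Then, with $w$ and $v$ ranging over the unit spheres,

$$\mathbb P\Big(\min_w\max_v\,[v^T\Gamma w+\varphi(w,v)]<\theta\Big)\le2\,\mathbb P\Big(\min_w\max_v\,[f^Tv+h^Tw+\varphi(w,v)]\le\theta\Big).$$

Apply this conditionally on $Y$, with variance $u/N$ and $\varphi=v^TYw$. It is then enough to show that, with probability tending to one, no unit vector $w$ satisfies

$$\kappa+h^Tw\le\theta,\qquad \kappa\equiv|Yw+f|. \tag{B1}$$

Suppose that such a $w$ exists and that (A1) holds. With this value of $\kappa$ define, for $v\in\mathbb R^n$,

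$$J(v)=|Yv+f|^2+\lambda|v|^2+2\kappa h^Tv.$$

Its minimum is at $v_0=-H(Y^Tf+\kappa h)$, where $H=(Y^TY+\lambda)^{-1}$. Given $Y$, quadratic forms in $f$ and $h$ with bounded matrices have variance $O(1/N)$. Also $\kappa\le C+|f|$ is bounded with probability tending to one. So, with errors that tend to zero in probability uniformly in $w$,

$$\begin{aligned}
J(v_0)&=f^T(I-YHY^T)f-2\kappa h^THY^Tf-\kappa^2h^THh=u\rho_1-u\kappa^2g_1+o(1),\\
|v_0|^2&=uq+u\kappa^2g_2+o(1).
\end{aligned} \tag{B2}$$

By (B1), $J(w)\le\lambda+2\kappa\theta-\kappa^2$. By (A1), $J(w)\ge J(v_0)+C^{-1}(1-|v_0|)^2$. Combining these and completing the square in $\kappa$ gives

$$C^{-1}(1-|v_0|)^2+b\left(\kappa-\frac\theta b\right)^2\le\frac{ab+\theta^2}b+o(1)=\frac\eta b+o(1). \tag{B3}$$

Since $1-u_1/\gamma_c\le b\le1$, it follows that $|v_0|^2=1$ and $\kappa^2=-a/b$, both up to errors $O(\sqrt\eta)+o(1)$. The implied constants do not depend on $u$. Substituting in the second line of (B2) and using (10),

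$$D_u/b=1-uq+ug_2\,a/b=O(\sqrt\eta)+o(1).$$

But $D_u/b\ge(1-u_1/\gamma_c)^2>0$. For a sufficiently small $\eta$, independent of $u$, this is a contradiction. Lemma 1 follows.
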